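# Limits of Price Convergence in Two-stage Electricity Markets with Day-ahead Market Power Mitigation

Claude

*Autonomous unpublished manuscript*

**Abstract**—When day-ahead offers are replaced by cost-based default bids, strategic loads hold back demand and the real-time price exceeds the day-ahead price. For $L$ loads and real-time intercept bidding, Bansal, Chen, You and Mallada found a spread of $1/(L+1)$ of the competitive price, whatever the slope. We determine how far another real-time mechanism can reduce it. We keep their quadratic costs and exact default bids, and add a log-normal forecast error of relative size $\sigma\le1$ around an expected demand unknown to the operator. We allow every mechanism that sets one price, sees load bids only through their totals, and never redispatches a generator against its marginal cost. For equal loads, the smallest root-mean-square relative spread sustainable in pure Nash equilibrium at all demand levels is $\Theta(\sigma+\min\{1/L,\sigma^{1/2}\})$. For fixed positive load shares, it is asymptotic to $2.06\ldots\times\sqrt\sigma$ as $\sigma\to0$. If one of the $L$ participants is a virtual bidder, it is $\Theta(\sigma+\min\{1/L,\sigma^{1/3}\})$. Thus admitting an arbitrageur can raise the best attainable spread by an unbounded factor. Both rates are attained by the better of constant-slope intercept bidding and a mechanism with a tolerance band.

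**Index Terms**—electricity market, market power mitigation, price convergence, virtual bidding, lower bounds

## I. Introduction

A persistent difference between day-ahead and real-time prices is a common symptom of market power. Buyers can create one by moving purchases out of the day-ahead market, as happened in California in 2000 [1]. Market power mitigation (MPM) by default bids constrains generators but leaves this option open to loads.

Bansal, Chen, You and Mallada [2] compare two such policies when generators bid the intercept of a supply function. Real-time MPM equalizes prices but empties the day-ahead market. Day-ahead MPM keeps most trade in the day-ahead market, and it is the policy their analysis favors. It leaves a real-time premium of $1/(L+1)$ of the competitive price, which neither the slope of the bids nor the number of generators affects [2, Theorem 7].

We ask how much of this spread can be removed by redesigning the real-time stage. With perfectly predictable demand and equal loads, almost all of it can: a steep price beyond a narrow tolerance deters withholding and is never paid (Section V). Forecast errors change the answer. The operator can no longer distinguish withholding from a demand shock, so deterrent prices must also occur in equilibrium. We quantify this obstruction and construct mechanisms that match it.

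**Contributions:** The results assume quadratic costs, exact day-ahead default bids, a log-normal error of size $\sigma$, and pure equilibria. The mechanisms have a uniform price that depends on load bids only through their totals, respect generators' marginal costs, and do not observe expected demand.

1. *Square-root law:* Every such mechanism has a root-mean-square relative spread of $\Omega(\sigma+\min\{1/L,\sqrt\sigma\})$ at some demand level. The bound is explicit, needs no continuity of the price rule, and holds for every equilibrium selection. For fixed positive load shares, we find the exact constant as $\sigma\to0$.

2. *Cube-root law:* With a virtual bidder, the bound rises to $\Omega(\sigma+\min\{1/L,\sigma^{1/3}\})$.

3. *Matching mechanisms:* When loads are few, a slope that depends on the real-time imbalance attains these rates with a unique equilibrium, for equal loads and for markets with a virtual bidder, respectively. Otherwise the mechanism of [2], with a large slope, is optimal up to a constant factor. When $\sigma^{-1/2}\ll L\ll\sigma^{-1}$, that factor tends to one.

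**Related Work:** The closest results compute the spread of particular mechanisms. You, Gayme and Mallada [3] obtain the factor $1/(L+1)$ with truthful generators, where $L$ also counts virtual bidders. The same factor appears under day-ahead MPM with intercept bids [2], [4] and, multiplied by a markup, with slope bids [5, Theorem 6]. The counterfactual study of default bids continues in [6]. Capponi et al. [7] show that many virtual traders align expected prices under random demand. Koumpis et al. [8] deter under-reporting through participant-specific charges, which lie outside our class. We know of no earlier bound on the spread that is uniform over real-time mechanisms.

Two ideas are borrowed. Our change of measure is the one behind the Chapman–Robbins inequality [9], and the role of likelihood ratios in incentive problems is classical [10]. Tolerance bands also predate this paper: in 2000, FERC proposed a penalty on California participants that left more than 5% of their load to real time [11].

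**Paper Organization:** Section II gives the model, and Section III evaluates constant-slope bidding in it. Section IV states the lower bounds, and Section V constructs the band mechanism. Section VI compares them, and Section VII concludes. The theorems are proved in the appendices.

*Notation:* $Z$ is standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. We write $\|X\|=(\mathbb EX^2)^{1/2}$ and $y^+=\max\{y,0\}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## II. Market Model

We extend the day-ahead MPM model of [2] by allowing random demand and a general real-time stage.

### A. Social Planner Problem

Generator $j\in\mathcal G$, where $|\mathcal G|\ge2$, produces $g_j=g_j^d+g_j^r$ at cost $c_jg_j^2/2$, with $c_j>0$. We choose the unit of price so that $\sum_jc_j^{-1}=1$. Total demand is

$$D=d\,\xi(Z),\qquad \xi(z):=e^{\sigma z-\sigma^2/2},\qquad 0<\sigma\le1 .$$

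We abbreviate $\xi(Z)$ to $\xi$. The loads know the expected demand $d>0$, and the operator does not. The planner serves $D$ at cost $D^2/2$ and marginal cost $D$, so the expected competitive price is $d$.

Load $l\in\{1,\dots,L\}$ consumes $s_lD$, where $s_l\ge0$ and $\sum_ls_l=1$. A load with $s_l=0$ is a *virtual bidder*.

### B. Two-stage Market Mechanism

*1) Day-ahead Market:* Before $Z$ is realized, load $l$ bids a quantity $x_l\in\mathbb R$. With $x=\sum_lx_l$, the default bids give

$$\lambda^d=x,\qquad g_j^d=x/c_j. \tag{1}$$

*2) Real-time Market:* The remaining demand is $d^r=D-x$. A *real-time mechanism* assigns to each pair $(x,D)$ a dispatch with $\sum_jg_j^r=d^r$ and a price

$$\lambda^r=\lambda^d+\psi(x,D),$$

where $\psi$ is measurable in $D$. This outcome may be imposed, or it may be an equilibrium of any bidding game among the generators. The mechanism may be tailored to the costs, the shares and $\sigma$.

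**Definition 1.** A mechanism is *admissible* if, for all $(x,D)$ and $j$,

$$(\lambda^r-c_jg_j)\,g_j^r\ge0. \tag{2}$$

Thus a generator is moved up only at a price that covers its marginal cost, and moved down only at a price that does not exceed it. Substituting (1), summing over $j$ and applying Cauchy–Schwarz gives

$$\psi\,d^r\ \ge\ \sum\nolimits_jc_j(g_j^r)^2\ \ge\ (d^r)^2. \tag{3}$$

The lower bounds use admissibility only through $\psi d^r\ge(d^r)^2$.

### C. Participant Behavior

Each load anticipates its effect on both prices and minimizes its expected payment

$$P_l=\mathbb E\big[\lambda^dx_l+\lambda^r(s_lD-x_l)\big]=s_l\,x\,d+\mathbb E\big[\psi(x,D)(s_lD-x_l)\big]. \tag{4}$$

This expression is unchanged if load $l$ has an individual forecast error, provided its mean consumption given $D$ is $s_lD$.

### D. Market Equilibrium

**Definition 2.** Bids $(x_l)$ form a *Nash equilibrium* at $d$ if all $P_l$ are finite and no load can lower its own payment by changing its bid. Given a mechanism and one equilibrium for each $d>0$, the *spread* is

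$$\tau:=\sup_{d>0}\ \frac{\|\lambda^r-\lambda^d\|}{d}. \tag{5}$$

The *optimal spread* $\tau^*(s,\sigma)$ is the infimum of $\tau$ over all admissible mechanisms and equilibrium selections.

The spread controls other outcomes of interest. By (3), $\|d^r\|\le\tau d$ and $\mathbb E[\psi d^r]\le\tau^2d^2$. Hence at least a fraction $1-\tau$ of expected demand clears day-ahead. Social cost equals $\frac12\big(D^2+\sum_jc_j(g_j^r)^2-(d^r)^2\big)$, so its mean is at most $1+\tau^2$ times the planner's. Finally, $\|d^r\|\ge\|D-d\|$ gives $\tau\ge(e^{\sigma^2}-1)^{1/2}\ge\sigma$.

## III. Equilibrium with Constant-slope Intercept Bidding

Under intercept bidding, the operator announces a slope $b^r>0$ and generator $j$ chooses $\beta_j^r$ in $g_j^r=b^r\lambda^r-\beta_j^r$. By [2, Theorem 2], the real-time subgame has a unique equilibrium, determined by power balance and

$$\lambda^r-c_jg_j=\frac{g_j^r}{b^r(|\mathcal G|-1)},\qquad j\in\mathcal G .$$

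The mechanism is therefore admissible, and

$$\psi=K(b^r)\,d^r,\qquad K(b):=\Big[\sum\nolimits_j\Big(c_j+\frac1{b(|\mathcal G|-1)}\Big)^{-1}\Big]^{-1}. \tag{6}$$

The function $K$ decreases continuously from $\infty$ to $1$. Real-time default bids correspond to $K=1$. The following routine extension of [2, Theorem 7] is our benchmark.

**Proposition 1.** *For a constant $K\ge1$, the equilibrium is unique and $\tau^2=(L+1)^{-2}+K^2(e^{\sigma^2}-1)$.*

*Proof.* The payment (4) is strictly convex in $x_l$, with first-order condition $(1-K)s_ld+K(x_l+x-d)=0$. Summing gives $K(d-x)=d/(L+1)$, which then determines each $x_l$. Thus $\psi=d/(L+1)+K(D-d)$. ∎

The infimum over constant slopes is

$$\tau_0:=\sqrt{(L+1)^{-2}+e^{\sigma^2}-1}. \tag{7}$$

## IV. Lower Bounds for Admissible Mechanisms

### A. Arbitrary Loads

**Theorem 1.** *Consider any shares, admissible mechanism and equilibrium selection with $\tau<1$. For every $u>0$, with $T:=\tau e^{u^2/2}$,*

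$$(L+1)\,T+\frac{T^2}{4(1-\tau)(1-e^{-u\sigma})}\ \ge\ 1. \tag{8}$$

Appendix A contains the proof. For intuition, take $d=1$. Withholding a further $\sigma$ is hard to detect and lowers the day-ahead price by $\sigma$. Only two costs can offset this gain. One is the premium on the withheld quantity, of order $L\tau\sigma$ when summed over the possible deviators. The other is a higher price on existing real-time purchases. By (3), these purchases total at most $\tau$, so this cost is of order $\tau^2$.

To state the exact constant, let $t_*\approx0.471$ solve

$$t^2\Phi(t)+t\varphi(t)=\bar\Phi(t),\qquad t>0. \tag{9}$$

The root is unique because the difference of the two sides has derivative $2t\Phi(t)+2\varphi(t)>0$.

**Theorem 2.** *Along any sequence of markets with $L^2\sigma\to0$,*

$$\liminf\ \tau^*/\sqrt\sigma\ \ge\ \sqrt{2/t_*}=2.06\ldots$$

Appendix B contains the proof.

### B. Markets with a Virtual Bidder

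**Theorem 3.** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, for all $L$, all $\sigma\in(0,1]$ and all shares with some $s_v=0$,*

$$\tau^*\ \ge\ \min\{\alpha/L,\ c_\alpha\sigma^{1/3}\}.$$

Appendix C contains the proof, whose idea is as follows. To beat $1/L$, a mechanism must leave the loads with a net real-time position $\rho\gtrsim\sigma/\tau$ on which deterrent prices can act. The price is then so sensitive to quantity that a virtual bidder holds only $O(\tau\rho)$ and earns $O(\tau^2\rho)$. By taking over a fixed fraction of the whole position, it would earn $\Omega(\rho^2)$. Equilibrium therefore forces $\rho\lesssim\tau^2$, and hence $\tau^3\gtrsim\sigma$.

## V. Equilibrium in a Market with a Tolerance Band

### A. Modeling the Band Mechanism

Fix a width $\gamma\in(0,1)$ and put $k_*:=1/\bar\Phi(t_*)\approx3.14$. If $d^r\le\gamma D$, the operator applies real-time default bids. Otherwise it runs intercept bidding with the slope that solves

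$$K(b^r)=1+\frac{k_*}{\gamma}\Big(1-\frac{\gamma D}{d^r}\Big).$$

Generators cannot influence $x$ or $D$, so (6) applies. The mechanism is admissible, and

$$\psi=d^r+\frac{k_*}{\gamma}\,(d^r-\gamma D)^+. \tag{10}$$

To see its effect, first take $\sigma=0$, $d=1$, equal shares and $\gamma\le1/(L+1)$. Suppose all loads other than $l$ buy $\gamma/L$ in real time. If load $l$ buys $r$ there, it pays a constant plus $r(\psi-1/L)$. This term is positive for $r<0$ and convex for $r\ge0$, and its slope changes sign at $r=\gamma/L$. So there is an equilibrium with spread $\gamma$, however small $\gamma$ is.

### B. Nash Equilibrium

With forecast errors, a narrower band makes the real-time price more volatile.

**Theorem 4.** *There is an absolute constant $\eta_0>0$ with the following property. Suppose that $\eta:=L(\gamma+\sigma/\gamma)\le\eta_0$, and that either*

*(a) $s_l\ge\gamma$ for all $l$, or*

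*(b) $\gamma^3\le\eta_0\sigma^2$.*

*Then the band mechanism has exactly one pure Nash equilibrium at each $d>0$, and*

$$\tau=(1+O(\eta))\,\Big\|\gamma+\frac{k_*\sigma}{\gamma}(Z-t_*)^+\Big\|=\Theta\Big(\gamma+\frac\sigma\gamma\Big). \tag{11}$$

Appendix D contains the proof. Condition (b) does not involve the shares, so one band serves all share vectors, including those with virtual bidders.

## VI. Market Analysis

### A. The Optimal Spread

**Corollary 1.** *Uniformly in $L$ and $\sigma\in(0,1]$,*

$$\tau^*=\begin{cases}\Theta(\sigma+\min\{1/L,\sigma^{1/2}\})&\text{for equal shares},\\ \Theta(\sigma+\min\{1/L,\sigma^{1/3}\})&\text{if some share is zero}.\end{cases}$$

*For all other shares, $\tau^*$ lies between these two orders. For fixed positive shares, $\tau^*/\sqrt\sigma\to\sqrt{2/t_*}$ as $\sigma\to0$.*

*Proof.* Take $u=1$ in (8). If $\tau<1/2$, then $(L+1)T\ge1/2$ or $T^2\ge1-e^{-\sigma}\ge\sigma/2$. Together with $\tau\ge\sigma$ and Theorem 3, this gives the lower bounds.

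If $L\sigma^{1/3}$ is below a small constant, Theorem 4(b) with $\gamma=(\eta_0\sigma^2)^{1/3}$ gives $\tau=O(\sigma^{1/3})$ for all shares. If $L\sqrt\sigma$ is below a small constant and shares are equal, Theorem 4(a) with $\gamma=\sqrt{t_*k_*\sigma}$ gives $\tau=O(\sqrt\sigma)$. In the remaining cases use $\tau_0=O(\sigma+1/L)$.

For fixed positive shares, the second choice of $\gamma$ satisfies (a) for small $\sigma$, and $\eta\to0$. By (9),

$$\mathbb E\max\{t_*,Z\}^2=t_*^2\Phi(t_*)+t_*\varphi(t_*)+\bar\Phi(t_*)=2\bar\Phi(t_*). \tag{12}$$

The norm in (11) is therefore $(\gamma/t_*)\|\max\{t_*,Z\}\|=\sqrt{2\sigma/t_*}$, matching Theorem 2. ∎

Under a constant slope, adding a virtual bidder always lowers the spread. In contrast, adding one to a fixed set of loads with positive shares raises the optimal spread by a factor of order $\sigma^{-1/6}$ as $\sigma\to0$.

### B. Comparison with Constant-slope Bidding

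**Corollary 2.** *Consider a sequence of markets with $L\sigma\to0$.*

1. *If $L^2\sigma\to\infty$, or if there is a virtual bidder and $L^3\sigma\to\infty$, then $\tau^*/\tau_0\to1$.*
2. *If $L^3\sigma\to0$, or if shares are equal and $L^2\sigma\to0$, then $\tau^*/\tau_0\to0$.*

*Proof.* In case 1, $L\to\infty$ and $L\tau_0\to1$. Choose mechanisms with $\tau/\tau^*\to1$. If $L^2\sigma\to\infty$, the second term of (8) tends to zero, so $\liminf L\tau\ge e^{-u^2/2}$ for every $u>0$. Under the other hypothesis, Theorem 3 gives $\liminf L\tau\ge\alpha$ for every $\alpha<1$. Case 2 follows from Corollary 1. ∎

Theorem 1 is also informative at moderate parameter values. The left side of (8) increases with $\tau$, so each bound in Table I can be checked by one substitution. With ten loads and a 2% forecast error, no admissible mechanism improves on $\tau_0$ by more than 27%.

**Table I. Spread at $\sigma=0.02$, for arbitrary shares**

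| $L$ | Constant slope, $\tau_0$ | Lower bound on $\tau^*$ | $u$ used in (8) |
|---|---|---|---|
| 4 | 0.201 | 0.105 | 0.5 |
| 10 | 0.093 | 0.068 | 0.4 |
| 20 | 0.052 | 0.041 | 0.3 |

## VII. Conclusions

We determined how far admissible real-time mechanisms can reduce the spread left by day-ahead MPM. With equal loads, constant-slope intercept bidding is optimal in order once $L\gtrsim\sigma^{-1/2}$. With a virtual bidder, the threshold is $L\gtrsim\sigma^{-1/3}$. Below these thresholds, a tolerance band is optimal in order.

The bounds do not cover mixed equilibria of the loads, load-specific charges, or day-ahead default bids that differ from cost. The exact constant in the cube-root law remains open, as does the order of $\tau^*$ when some shares are positive but much smaller than $\sqrt\sigma$.

## References

[1] S. Borenstein, J. Bushnell, C. R. Knittel and C. Wolfram, "Inefficiencies and market power in financial arbitrage: A study of California's electricity markets," *J. Industrial Economics*, vol. 56, 2008.

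[2] R. K. Bansal, Y. Chen, P. You and E. Mallada, "Intercept function and quantity bidding in two-stage electricity market with market power mitigation," arXiv:2308.05570, 2023.

[3] P. You, D. F. Gayme and E. Mallada, "The role of strategic load participants in two-stage settlement electricity markets," arXiv:1903.08341, 2019.

[4] R. K. Bansal, Y. Chen, P. You and E. Mallada, "Equilibrium analysis of electricity markets with day-ahead market power mitigation and real-time intercept bidding," in *Proc. ACM e-Energy*, 2022.

[5] R. K. Bansal, Y. Chen, P. You and E. Mallada, "Market power mitigation in two-stage electricity markets with supply function and quantity bidding," arXiv:2301.04267, 2023.

[6] R. K. Bansal, Y. Chen, P. You and E. Mallada, "Counterfactual analysis of default bid market power mitigation strategies in two-stage electricity markets," *European J. Operational Research*, 2025.

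[7] A. Capponi, G. Iyengar, B. Yang and D. Bienstock, "Virtual trading in multi-settlement electricity markets," arXiv:2508.11979, 2025.

[8] N. Koumpis, K. Kar, L. Tassiulas and M. Zampetakis, "Restoring incentive compatibility in two-stage energy markets with prosumers," arXiv:2606.25910, 2026.

[9] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Mathematical Statistics*, vol. 22, 1951.

[10] B. Holmström, "Moral hazard and observability," *Bell J. Economics*, vol. 10, 1979.

[11] Federal Energy Regulatory Commission, "Order proposing remedies for California wholesale electric markets," 93 FERC ¶61,121, Nov. 1, 2000.

## Appendix A: Proof of Theorem 1

We first derive inequalities used in all three lower bounds. Fix a mechanism and an equilibrium selection with $\tau<1$, and let $x(d)$ be the total bid. Define

$$\theta=\frac{x(d)}d,\qquad\theta_l=\frac{x_l(d)}d,\qquad\rho=1-\theta,\qquad\Psi(z)=\frac{\psi(x(d),d\xi(z))}d,$$

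and put $R=\|\xi-\theta\|$ and $W=\mathbb E[\Psi(Z)(\xi-\theta)]$. These quantities depend on $d$. A tilde denotes their values at another level $\tilde d$. By (3) and (5),

$$R^2\le W\le\tau R,\qquad|\rho|\le R\le\tau. \tag{13}$$

*Imitating another demand level.* Let $w\in\mathbb R$ and $\tilde d=de^{-w\sigma}$. At level $d$, any one load can change the total bid to $x(\tilde d)$ by lowering its own bid by $d\Delta$, where

$$\Delta=\theta-e^{-w\sigma}\tilde\theta .$$

Call this the *deviation with shift $w$*. Since $d\xi(z)=\tilde d\xi(z+w)$, the resulting value of $\psi/d$ is

$$\hat\Psi=e^{-w\sigma}\tilde\Psi(Z+w).$$

Let $\Lambda_w=e^{wZ-w^2/2}$. For measurable $g$,

$$\mathbb E\big|\tilde\Psi(Z+w)g(Z)\big|=\mathbb E\big|\tilde\Psi(Z)g(Z-w)\Lambda_w\big|.$$

Cauchy–Schwarz and the identity $\Lambda_w^2=e^{w^2}\Lambda_{2w}$ give

$$\mathbb E\big|\hat\Psi\,g(Z)\big|\le\tau\,e^{w^2/2-w\sigma}\,\|g(Z+w)\|. \tag{14}$$

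In particular, the deviation has a finite expected payment. Since it is unprofitable, (4) yields

$$s_l\Delta+\mathbb E[\Psi\,(s_l\xi-\theta_l)]\le\mathbb E[\hat\Psi\,(s_l\xi-\theta_l+\Delta)]. \tag{15}$$

Summing over $l$,

$$\Delta+W\le\mathbb E[\hat\Psi\,(\xi-\theta+L\Delta)]. \tag{16}$$

Now take $w=u>0$ and put $\epsilon=1-e^{-u\sigma}$. We have

$$e^{-u\sigma}\big(\xi(Z+u)-\theta+L\Delta\big)=(\xi-\theta)+\theta\epsilon+Le^{-u\sigma}\Delta .$$

Therefore (13), (14) and (16) imply

$$(1-LT)\Delta\le TR-R^2+T\theta\epsilon\qquad\text{whenever }\Delta\ge0. \tag{17}$$

*Proof of (8).* We may assume $(L+1)T<1$. Given $\delta>0$, choose $\tilde d$ with $\tilde\theta\le\inf\theta+\delta$, and let $d=\tilde de^{u\sigma}$. Then

$$\Delta=\theta\epsilon+e^{-u\sigma}(\theta-\tilde\theta)\ge\theta\epsilon-\delta .$$

If $\Delta\ge0$, then (17) and $TR-R^2\le T^2/4$ give

$$\theta\epsilon\,\big(1-(L+1)T\big)\le T^2/4+\delta .$$

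If $\Delta<0$, the same inequality holds because $\theta\epsilon<\delta$. Use $\theta\ge1-\tau$ and let $\delta\to0$. ∎

*Remark.* An unbounded demand range is not essential. Among $n+1$ levels in geometric progression with ratio $e^{u\sigma}$, some consecutive pair has $\theta\ge\tilde\theta-2\tau/n$. For these levels alone, (8) holds with $T^2$ replaced by $T^2+8\tau/n$.

## Appendix B: Proof of Theorem 2

Consider a sequence of mechanisms and selections with $L^2\sigma\to0$ and $\tau/\sqrt\sigma\to k<\infty$. Then $L\tau\to0$. We must show that $k^2\ge2/t_*$.

Fix $u\in(0,1]$. Choose $\tilde d$ at which $\theta+W$ is within $\sigma^2$ of its infimum, and consider the deviation with shift $u$ at $d=\tilde de^{u\sigma}$. Then

$$\Delta+W\ge\tilde W+\epsilon\tilde\theta-\sigma^2=\tilde W+u\sigma-o(\sigma). \tag{18}$$

By (13), $W$ and $\tilde W$ lie in $[0,\tau^2]$. Thus (18) gives $\Delta\ge-O(\sigma)$, while (17) gives $\Delta\le O(\sigma)$. It follows that $\theta-\tilde\theta=O(\sigma)$ and

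$$\|\xi(Z+u)-\theta+L\Delta-\tilde\rho\|=O(L\sigma).$$

By (14), the right side of (16) equals $\tilde\rho\,\mathbb E[\tilde\Psi(Z)\Lambda_u]+O(L\sigma\tau)$. Also $\tilde W=\tilde\rho\,\mathbb E\tilde\Psi(Z)+O(\sigma\tau)$. Combining (16) and (18),

$$\tilde\rho\;\mathbb E[\tilde\Psi(Z)(\Lambda_u-1)]\ge u\sigma-o(\sigma).$$

Pass to a subsequence on which $\tilde\rho/\sqrt\sigma\to q$ and $\tilde\Psi(Z)/\sqrt\sigma\to X$ weakly in the space of square-integrable functions of $Z$. Then $|q|\le k$, $\|X\|\le k$, and

$$q\,\mathbb E\big[X(\Lambda_u-1)/u\big]\ge1. \tag{19}$$

In particular, $q\ne0$. On bounded intervals, $(\xi(z)-\tilde\theta)/\sqrt\sigma\to q$ uniformly. Hence (3) passes to the weak limit and gives $X/q\ge1$ almost surely.

Let $M=\max\{t_*,Z\}$. Over $y\ge1$, the expression $y^2-2yZ/t_*$ is smallest at $y=M/t_*$. Gaussian integration by parts gives $\mathbb E[MZ]=\bar\Phi(t_*)$. So, by (12),

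$$\mathbb E\Big[\frac{X^2}{q^2}-\frac{2XZ}{q\,t_*}\Big]\ge\frac{\mathbb EM^2-2\,\mathbb E[MZ]}{t_*^2}=0 .$$

Together with (19), this yields

$$k^2\ge\frac2{t_*}\,q\,\mathbb E[XZ]\ge\frac2{t_*}\Big(1-k^2\Big\|\frac{\Lambda_u-1}u-Z\Big\|\Big).$$

The square of the last norm is $(e^{u^2}-1)/u^2-1$, which tends to zero as $u\to0$. ∎

## Appendix C: Proof of Theorem 3

Suppose the theorem fails for some $\alpha$. Then there is a sequence of markets, mechanisms and selections with $L\tau\le\alpha$ and $\tau^3/\sigma\to0$. Since $\sigma\le1$ and $\sigma\le\tau$, both $\tau$ and $\sigma$ tend to zero.

Fix $u>0$ such that $a:=1-\alpha e^{u^2/2}>0$. Then $1-LT\ge a$. In this appendix constants may depend on $\alpha$, and statements hold far enough along the sequence. Put $\bar\rho=\sup_d|\rho(d)|\le\tau$.

*Step 1: The imbalance is large.* Let $\Delta(d)$ be the size of the deviation with shift $u$ at level $d$. Since $R\le\bar\rho+O(\sigma)$, (17) gives

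$$\Delta(d)\le O\big(\tau(\bar\rho+\sigma)\big)\quad\text{for all }d .$$

Choose levels $\tilde d$ and $d_0=\tilde de^{u\sigma}$ as follows. If $\bar\rho=\sup\rho$, require $\rho(\tilde d)\ge\bar\rho-\sigma^2$. Otherwise require $\rho(d_0)\le-\bar\rho+\sigma^2$. In both cases $\theta(d_0)\ge\theta(\tilde d)-\sigma^2$, so

$$\Delta_0:=\Delta(d_0)\ge(1-o(1))u\sigma .$$

Comparing the last two displays, we obtain

$$\sigma=O(\tau\bar\rho),\qquad\sup_d\Delta(d)\le O(\tau\bar\rho). \tag{20}$$

Moreover, $|\rho(d_0)|=(1-o(1))\bar\rho$. This is immediate in the second case. In the first, it follows from $\rho(\tilde d)-\rho(d_0)\le\Delta_0=o(\bar\rho)$.

From now on, all deviations take place at $d_0$. Let $\iota\in\{-1,1\}$ be the sign of $\rho(d_0)$. Put $A=\mathbb E\Psi(Z)$ and $m=\iota\theta_v$. The virtual bidder's expected profit, divided by $d_0^2$, is $\theta_vA=m\,\iota A$.

*Step 2: Moderate deviations preserve a price gap.* Let $N=\bar\rho/\sigma$, so that $1/N=O(\tau)$. We claim that a deviation with shift $w$ and size $\Delta$ satisfies

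$$\iota\,\mathbb E\hat\Psi\ge\bar\rho/5\qquad\text{if }|w|\le N/16\text{ and }|\Delta|\le\bar\rho/10. \tag{21}$$

The event $|Z|\le N/4$ has probability tending to one, and on it $|\xi-1|\le\bar\rho/2$. On this event, the normalized real-time demand after the deviation satisfies

$$\iota\big(\xi-1+\rho(d_0)+\Delta\big)\ge\bar\rho/4 .$$

Hence $\iota\hat\Psi\ge\bar\rho/4$ there, by (3). By (14), the complementary event contributes at most

$$O(\tau)\,e^{N^2/512}\Pr(|Z|>3N/16)^{1/2}\le O(\tau)\,e^{-7N^2/1024}=O(\tau/N^2)=O(\tau^3)$$

in absolute value. Since $\tau^3=o(\sigma)=o(\bar\rho)$, this proves (21).

*Step 3: The equilibrium profit is small.* Taking $w=0$ in (21) gives $\iota A>0$. The virtual bidder can secure zero profit by bidding zero, so $m\ge0$.

Let $\hat A=\mathbb E\hat\Psi$ for the shift $u$. By (14), $|\hat A|\le T$. Both $\mathbb E[\Psi(\xi-1)]$ and $\mathbb E[\hat\Psi(\xi-1)]$ are $O(\tau\sigma)=o(\Delta_0)$. Thus (16) gives

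$$\rho(d_0)(\hat A-A)\ge a\Delta_0/2,\qquad\text{so}\qquad\iota(\hat A-A)\ge\frac{a\Delta_0}{2\bar\rho}.$$

For the virtual bidder, (15) reads $m\,\iota(\hat A-A)\le\Delta_0\hat A$. Therefore $m\le2T\bar\rho/a$, and

$$m\,\iota A\le m\tau=O(\tau^2\bar\rho). \tag{22}$$

*Step 4: A larger position is more profitable.* For $0\le i\le n:=\lfloor N/(16u)\rfloor$, define

$$d_i=d_0e^{\iota iu\sigma},\qquad\delta_i=\iota\,\frac{x(d_i)-x(d_0)}{d_0}.$$

Then $\delta_0=0$, and (20) gives $\delta_{i+1}-\delta_i\le O(\tau\bar\rho)$. We also have

$$\iota\,x(d_n)/d_0\ge e^{\iota nu\sigma}(\iota-\bar\rho),\qquad\iota\,x(d_0)/d_0=\iota-\bar\rho+o(\bar\rho).$$

Since $nu\sigma=(1/16-o(1))\bar\rho$, it follows that $\delta_n\ge(1/16-o(1))\bar\rho$. Hence some $i\le n$ has $\delta_i\in[\bar\rho/20,\bar\rho/10]$.

Let the virtual bidder imitate $d_i$. This deviation has $w=-\iota iu$ and $\Delta=-\iota\delta_i$, so (21) applies. Its normalized profit is

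$$(m+\delta_i)\,\iota\,\mathbb E\hat\Psi\ge\bar\rho^2/100 .$$

In equilibrium this cannot exceed the profit in (22), so $\bar\rho=O(\tau^2)$. Then (20) gives $\sigma=O(\tau^3)$, a contradiction. ∎

## Appendix D: Proof of Theorem 4

The rule (10) is positively homogeneous, so we may take $d=1$. Both $\gamma$ and $\sigma/\gamma$ are at most $\eta_0$, which we choose small. Put $\nu=1-\gamma$, $\kappa=k_*/\gamma$ and $Y=\nu\xi$. Let $f$ be the density of $Y$, and define

$$Q(x)=\Pr(Y>x),\qquad C(x)=\mathbb E(Y-x)^+,$$

$$\mu(x)=\mathbb E[\xi\mid Y>x],\qquad\omega(x)=\frac{\kappa Q(x)}{1+\kappa Q(x)}.$$

Substituting (10) in (4) gives

$$P_l=s_l\mathbb E\xi^2-x_l(1-x)+\kappa\,\mathbb E[(Y-x)^+(s_l\xi-x_l)]. \tag{23}$$

With the other bids fixed,

$$\begin{aligned}\frac{\partial P_l}{\partial x_l}&=x_l+x-1+\kappa\,\mathbb E\big[\mathbf 1_{Y>x}\big(x_l+x-(s_l+\nu)\xi\big)\big]\\&=(1+\kappa Q)\big(x_l+x-H_l(x)\big),\end{aligned} \tag{24}$$

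where $H_l=1-\omega+\omega(s_l+\nu)\mu$.

*Step 1: We show that $\omega\mu'\le1$.* Since $\nu\mu=x+C/Q$, we have $\nu\mu'=fC/Q^2$. This vanishes for $x\le0$. For $x=\nu\xi(z)$,

$$\frac{fC}{Q^2}=\frac{\varphi(z)}{\bar\Phi(z)^2}\int_0^\infty e^{\sigma y}\,\bar\Phi(z+y)\,dy. \tag{25}$$

Let $h=\varphi/\bar\Phi$ be the normal hazard rate, which is increasing and exceeds $z$.

For $z\ge2$, use $\bar\Phi(z+y)\le\bar\Phi(z)e^{-h(z)y}$. Then (25) is at most $h/(h-\sigma)\le1+\sigma\le1+\gamma$. Also $k_*Q\le k_*\bar\Phi(2)<1/4$, so $\omega\le1/(1+4\gamma)$. The product of these bounds is at most $\nu$ for $\gamma\le1/2$.

For $z\le2$, the right side of (25) at $\sigma=0$ is

$$h(z)(h(z)-z)=1-\operatorname{Var}(Z\mid Z>z).$$

This is continuous, is less than one, and tends to zero as $z\to-\infty$. Its supremum over $z\le2$ is therefore less than one. Since $e^{\sigma y}-1\le\sigma e^y$, a positive $\sigma$ adds at most $\sigma\varphi(z)e^{1/2-z}/\bar\Phi(2)^2=O(\sigma)$. So (25) is at most $\nu$ when $\eta_0$ is small. This proves the claim.

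Now $H_l'=\omega'\big((s_l+\nu)\mu-1\big)+(s_l+\nu)\omega\mu'$. Using $\omega'\le0$, $\mu\ge1$ and $L\gamma\le1$, we obtain

$$H_l'\le s_l+\nu+(\gamma-s_l)^+|\omega'|,\qquad\sum\nolimits_lH_l'\le1+L\nu<L+1. \tag{26}$$

*Step 2: The stationary point is unique.* Summing (24) over $l$ gives a function of $x$ alone:

$$\begin{aligned}F(x)&=(1+\kappa Q)\Big((L+1)x-\sum\nolimits_lH_l\Big)\\&=1-(L+1)(1-x)-k_*\frac x\nu Q-\kappa\Big(L+\frac1\nu\Big)C .\end{aligned}$$

By (26), $F$ has at most one zero. For $x=\nu\xi(z)$ with $z\in[0,1]$, we have $1-x=\gamma+O(\sigma)$ and $C=\Theta(\sigma)$. Hence

$$F=1-k_*\bar\Phi(z)+O(\eta).$$

So $F$ has a zero $x^0=\nu\xi(z_0)$ with $z_0=t_*+O(\eta)\in[0,1]$. The only possible equilibrium is $x_l^0=H_l(x^0)-x^0$, and these bids sum to $x^0$.

*Step 3: The stationary point is an equilibrium.* If $s_l\ge\gamma$, then $H_l'<2$ everywhere. By (24), $P_l$ decreases up to $x_l^0$ and increases afterwards, so $x_l^0$ is a best response.

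Suppose instead that $s_l<\gamma$, so that (b) holds. Then

$$\gamma^2\le\eta_0^2\sigma,\qquad\gamma^2\le\eta_0\kappa\sigma^2. \tag{27}$$

Put $m=x_l^0-s_lx^0/\nu$. Setting (24) to zero gives

$$\big(1+\kappa Q(x^0)\big)m=\kappa(1+s_l/\nu)\,C(x^0)+O(\gamma).$$

Thus $m=\Theta(\sigma)+O(\gamma^2)$, so $m>0$ and $m=\Theta(\sigma)$.

Parameterize the deviations of load $l$ by the total $x$, so that $x_l=x_l^0+x-x^0$. Let $p(x)=P_l-s_l\mathbb E\xi^2$. By (23),

$$p(x)=-x_l(1-x)+\kappa\,\mathbb E\Big[(Y-x)^+\Big(\frac{s_l}\nu(Y-x^0)-m-(x-x^0)\Big)\Big].$$

Since $x_l^0>0$ and $x^0<1$, there is an absolute constant $a_1>0$ such that

$$p(x^0)\le\kappa\big(O(\gamma\sigma^2)-mC(x^0)\big)\le-a_1\kappa\sigma^2 .$$

Let $x^1=\nu\xi(z_1)$, where $z_1\ge1$ is to be chosen, and first consider $x\ge x^1$. The sum $x_l+(1-x)=x_l^0+1-x^0$ is $O(\gamma)$, so $x_l(1-x)\le O(\gamma^2)$. The term containing $s_l/\nu$ is nonnegative, and

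$$(Y-x)^+(m+x-x^0)\le\tfrac14(Y-x^0+m)^2\,\mathbf 1_{Z>z_1}.$$

Since $\mathbb E(Y-x^0+m)^4=O(\sigma^4)$, Cauchy–Schwarz and (27) give

$$p(x)\ge-O\big(\eta_0+\bar\Phi(z_1)^{1/2}\big)\,\kappa\sigma^2 ,$$

with a constant independent of $z_1$. Choose $z_1$ to be a large absolute constant, and then $\eta_0$ small. It follows that $p(x)>p(x^0)$ for all $x\ge x^1$.

For $x\le x^1$, the bound $f=O(1/\sigma)$ and (27) give

$$\gamma|\omega'|\le\frac{\gamma f}{\kappa Q^2}\le\frac{O(\gamma^2/\sigma)}{\bar\Phi(z_1)^2}<1,$$

after decreasing $\eta_0$ once more. By (26), $H_l'<2$ on $(-\infty,x^1]$, so $x^0$ minimizes $p$ there as well. Hence $x_l^0$ is a global best response.

*Step 4: The spread.* At the equilibrium, $\psi=\xi-x^0+\kappa(Y-x^0)^+$. We have

$$\|\xi-x^0-\gamma\|=O(\sigma)=O(\eta\gamma),\qquad\|(Y-x^0)^+-\sigma(Z-t_*)^+\|=O(\eta\sigma).$$

So $\psi$ differs in norm from $\gamma+\kappa\sigma(Z-t_*)^+$ by $O(\eta(\gamma+\sigma/\gamma))$. The latter variable has norm $\Theta(\gamma+\sigma/\gamma)$, which proves (11). ∎
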